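# The implicit bias and generalization of the scaling transition from Adam to SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transition methods start as Adam and end as stochastic gradient descent (SGD), in the hope of training as fast as the first and generalizing as well as the second. We determine which classifier the scaling transition DSTAdam selects, and we show that it can generalize better than both. On separable logistic regression, at any batch size, the classifier of SGD is recovered on all data sets if and only if the transition weights satisfy $\sum_{k<t}\rho_k=o(\log t)$. A new implicit bias appears at this threshold. If the Adam step is asymptotic to $\kappa/t$, full-batch DSTAdam selects a unit-margin classifier nearest to the cube $[-\kappa,\kappa]^d$. A stationary-point version holds for smooth homogeneous networks, at a threshold that depends on the depth. Finally, we give a class of distributions that DSTAdam learns with dimension-free sample complexity, while SGD, AdaBound, full-batch Adam with stable steps, and every hard switch from such an Adam phase to SGD need polynomially many samples in the dimension.

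## 1. Introduction

Overparameterized models can fit their training data in many ways, and the optimizer decides which fit is returned. Adaptive methods such as AdaGrad [1] and Adam [2] often train faster than SGD, but Wilson et al. [3] showed that they may generalize worse. For separable classification, the difference can be described by margins. Gradient descent and SGD maximize the $\ell_2$ margin [4, 5], also with momentum [6], and Lyu and Li [7] extended this to homogeneous networks. Zhang et al. [8] proved that full-batch Adam maximizes the $\ell_\infty$ margin. Gronich and Vardi [9, 10] obtained the corresponding result for smooth homogeneous networks, in continuous time and assuming that the parameter direction converges.

Transition methods try to combine the two optimizers. Keskar and Socher [11] switch from Adam to SGD at one iteration. Luo et al. [12] clip the learning rates of Adam to a shrinking interval (AdaBound). Zeng et al. [13] proposed DSTAdam, whose learning rate is a convex combination of the two, with a vanishing weight $\rho_t$ on Adam. They proved a regret bound, and in their experiments DSTAdam had higher test accuracy than Adam, SGD and AdaBound. A regret bound cannot distinguish between classifiers that fit the data, so two questions remain. Which classifier does the transition select? Can scaling achieve something that switching and clipping cannot?

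The closest results concern the stability constant $\epsilon$ of Adam. Fan and Szepesvári [14] quantify how a fixed $\epsilon>0$ moves a linear classifier from the $\ell_\infty$ margin to the $\ell_2$ margin. Wang et al. [15] anneal $\epsilon$ in a memoryless smoothed sign method and obtain a barrier path between the two solutions. Neither work treats a sum of the two updates or proves a sample complexity separation. In linear regression, Amari et al. [16] found that interpolating between gradient and natural gradient descent can lower the risk.

In this paper, we answer both questions. We first identify the regularizer of DSTAdam, the Euclidean distance to a cube whose size is set by the schedule. The analysis covers the discrete algorithm with both moving averages, and it does not assume directional convergence. For linear models it needs no condition on the trajectory and no upper bound on the SGD learning rate. We then prove that DSTAdam learns every classifier that is the sum of a part suited to Adam and a part suited to SGD, and that switching and clipping fail on this class.

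## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. Products, quotients, roots, absolute values and inequalities of vectors are element-wise, and $0/0=0$. For $\kappa\ge0$, the soft-threshold map is
$$S_\kappa(u)=\operatorname{sign}(u)\max\{|u|-\kappa,0\}.$$
Thus $\|S_\kappa(u)\|$ is the distance from $u$ to $[-\kappa,\kappa]^d$, and $S_\kappa$ is the gradient of $\frac12\|S_\kappa\|^2$.

**Optimization problem.** Given examples $(x_i,y_i)$ with $y_i=\pm1$ and a model $\Phi$ with parameter $\theta\in\mathbb R^d$, let $f_i(\theta)=y_i\Phi(\theta;x_i)$. Put $\ell(x)=\log(1+e^{-x})$, $w=-\ell'$, and
$$F(\theta)=\frac1n\sum_{i=1}^n\ell(f_i(\theta)),\qquad G(\theta)=\frac1n\sum_{i=1}^n w(f_i(\theta)).$$
The training objective is $F$.

In the *separable linear case*, $f_i(\theta)=\langle z_i,\theta\rangle$ with $z_i=y_ix_i$, and
$$\gamma_\infty=\max_{\|u\|_\infty\le1}\min_i\langle z_i,u\rangle>0.$$
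We denote by $u_{\rm svm}$ the shortest vector with $\langle z_i,u\rangle\ge1$ for all $i$. Its direction is the limit direction of SGD.

**Switching and clipping methods.** We compare DSTAdam with the following family.

> **Algorithm 1. Generic switching or clipping method**
>
> **Input:** $\theta_1=0$, switching time $t_*\in\{1,2,\dots,\infty\}$, step bound $\bar a$, ratio bound $K\ge1$.
>
> 1. For $t<t_*$, take a full-batch Adam step $\theta_{t+1}=\theta_t-a_tm_t/\sqrt{v_t}$, with any $a_t\in[0,\bar a]$ and with $m_t,v_t$ as in Algorithm 2.
> 2. For $t\ge t_*$, set $\theta_{t+1}=\theta_t-\eta_tm_t$. Here $m_t$ is any nonnegative combination of present and past per-example gradients. The vector $\eta_t>0$ satisfies $\max_j\eta_{t,j}\le K\min_j\eta_{t,j}$ and has equal entries on coordinates with identical gradient histories.

Adam corresponds to $t_*=\infty$, and hard switching [11] to $K=1$. The choice $t_*=K=1$ gives SGD with any momentum, batches and learning rates. The choice $t_*=1$ covers clipping to $[\eta_l(t),\eta_u(t)]$ whenever $\eta_u(t)\le K\eta_l(t)$. All bound functions in [13, Table 1] have a finite $K$ once their hyperparameters and horizon are fixed. For AdaBound, $K=(1+1/(1-\beta_2))^2$.

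## 3. DSTAdam algorithm and its margin problem

We study the version of DSTAdam that [13] recommends in practice, with constant momentum parameters and without the factor $1/\sqrt t$. The domain is $\mathbb R^d$. As in Algorithm 2 of [13], there is no stability constant and no bias correction.

> **Algorithm 2. DSTAdam [13]**
>
> **Input:** $\theta_1$, $\alpha>0$, $\{\rho_t\}$, $\{r_t\}$, $0\le\beta_1\le\beta_2<1$. **Initialize:** $m_0=v_0=0$.
>
> For $t=1,2,\dots$:
> 1. Compute $g_t=\nabla F(\theta_t)$, or a mini-batch gradient where stated.
> 2. $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$.
> 3. $\theta_{t+1}=\theta_t-\alpha\rho_t\,m_t/\sqrt{v_t}-(1-\rho_t)r_t\,m_t$.

**Assumption 3.1.** The weights $\rho_t\in[0,1]$ are nonincreasing and tend to $0$. The rates $r_t$ are positive and tend to some $b\in(0,\infty)$.

For example, $r_t$ may decrease linearly from $r_u$ to $r_l>0$ and then stay constant. Write
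$$a_t=\alpha\rho_t,\qquad b_t=(1-\rho_t)r_t,\qquad s_t=-m_t/\sqrt{v_t},\qquad A_t=\sum_{k<t}a_k.$$
The iterate splits into an Adam displacement and an SGD displacement:
$$\theta_t=\theta_1+P_t+Q_t,\qquad P_t=\sum_{k<t}a_ks_k,\qquad Q_t=-\sum_{k<t}b_km_k.$$
Its limit will be described by the problem
$$\min_u\ \tfrac12\|S_\kappa(u)\|^2\quad\text{subject to}\quad f_i(u)\ge1,\ i\in[n].\tag{$\mathrm P_\kappa$}$$
A feasible $u$ is a *KKT point* if there are $\lambda_i\ge0$ with
$$S_\kappa(u)=\sum_i\lambda_i\nabla f_i(u),\qquad \lambda_i(f_i(u)-1)=0\quad\text{for all }i.$$

**Remark 3.1.** Problem $(\mathrm P_0)$ is the usual $\ell_2$ margin problem. For $\kappa>0$, each weight is free up to magnitude $\kappa$, and only the excess is penalized. A trace of Adam can survive although $\rho_t\to0$, because the gradients vanish too. The SGD step shrinks with the gradient, while the Adam step is normalized.

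## 4. Convergence analysis of DSTAdam

Assumption 3.1 holds throughout this section. Our first theorem applies, for example, to bias-free deep networks with linear or $\max\{x,0\}^k$ activations, $k=2,3,\dots$. Conditions (C1) and (C2) are the late-phase conditions of [10], and (C2) is also used in [17]. The proof is in Appendix A.

**Theorem 4.1.** *Let each $f_i$ be $C^1$, semialgebraic and positively homogeneous of degree $L\ge1$. Put $\tau_t=(\log t)^{1/L}$, and suppose that*
$$Lt\,\tau_t^{L-1}a_t\to\kappa\in[0,\infty).$$
*Suppose that the iterates of full-batch DSTAdam satisfy*

**(C1)** $F(\theta_t)\to0$;

**(C2)** $\liminf_t\min_if_i(\theta_t/\|\theta_t\|)>0$.

*Then $\theta_t/\tau_t$ is bounded, and all of its limit points are KKT points of $(\mathrm P_\kappa)$ with one common objective value. Moreover,*
$$Q_t/\tau_t-S_\kappa(\theta_t/\tau_t)\to0.$$

In the limit, therefore, Adam supplies the part of each weight that lies in $[-\kappa,\kappa]$, and SGD supplies the excess.

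**Remark 4.1.** The critical weight is of order $t^{-1}(\log t)^{1/L-1}$, which depends on the depth. The schedule $\rho_t\sim1/(t\sqrt{\log t})$ has $\kappa=0$ for a linear model and $\kappa=2\alpha$ for a network of degree two.

For linear models, (C1) and (C2) hold automatically, and we obtain the whole phase diagram. The next two theorems are proved in Appendix B.

**Theorem 4.2.** *Consider full-batch DSTAdam in the separable linear case, from any initial point, and let $ta_t\to\kappa\in[0,\infty]$.*

1. *If $\kappa<\infty$, the distance from $\theta_t/\log t$ to the solution set of $(\mathrm P_\kappa)$ tends to zero.*
2. *If $\kappa<1/\gamma_\infty$, then $F(\theta_t)=t^{-1+o(1)}$.*
3. *If $\kappa\ge1/\gamma_\infty$, then $\min_i\langle z_i,\theta_t\rangle/\|\theta_t\|_\infty\to\gamma_\infty$ and $\log(1/F(\theta_t))\sim\gamma_\infty A_t$.*

**Table 1.** The three regimes on separable linear data.

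| $\kappa=\lim\alpha t\rho_t$ | Selected classifier | Leading term of $\log(1/F(\theta_t))$ |
|---|---|---|
| $0$ | maximum $\ell_2$ margin, as for SGD | $\log t$ |
| $(0,1/\gamma_\infty)$ | nearest to the cube $[-\kappa,\kappa]^d$ | $\log t$ |
| $[1/\gamma_\infty,\infty]$ | maximum $\ell_\infty$ margin, as for Adam | $\gamma_\infty A_t$ |

The boundary of the first regime can be located exactly for stochastic gradients, even when $t\rho_t$ has no limit.

**Theorem 4.3.** *In the separable linear case, let $g_t$ be the average gradient over an independent, uniformly random batch of a fixed size. There is a constant $C$ such that*
$$\mathbb E\|\theta_t-u_{\rm svm}\log t\|^2\le C(\log t+A_t^2),\qquad t\ge2.$$
*Moreover, $\theta_t/\|\theta_t\|\to u_{\rm svm}/\|u_{\rm svm}\|$ in probability on every separable data set if and only if*
$$\sum_{k<t}\rho_k=o(\log t).$$

Since $\min_i\langle z_i,u_{\rm svm}\rangle=1$, the following consequence is immediate.

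**Corollary 4.1.** *If a schedule recovers the direction of SGD on every separable data set, then $\log(1/F(\theta_t))/\log t\to1$ in probability on every such data set. No such schedule improves the loss exponent of SGD.*

**Remark 4.2.** The weight $\rho_t=\rho^t$ with fixed $\rho<1$ eventually recovers the classifier of SGD. In the full-batch case, $\rho_t=t^{-0.99}$ keeps the bias of Adam forever.

## 5. Generalization analysis of DSTAdam

Let $\mathcal D$ be a distribution of $z=yx$ with finite second moments, let $z_1,\dots,z_n$ be an i.i.d. sample, and train a linear model on it. Define
$$\operatorname{err}(\theta)=\Pr(\langle z,\theta\rangle\le0),\qquad \sigma_1=\sum_{j=1}^d\big(\mathbb E\,z[j]^2\big)^{1/2},\qquad \sigma_2=\big(\mathbb E\|z\|^2\big)^{1/2},$$
where $z[j]$ is the $j$-th coordinate. We call $\mathcal D$ *$(\kappa,\Gamma)$-separable* if some $u^*$ satisfies $\langle z,u^*\rangle\ge1$ almost surely and
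$$\kappa\sigma_1+\sigma_2\|S_\kappa(u^*)\|\le\Gamma.$$
For $\kappa=0$ this is the classical Euclidean margin condition. For $\kappa=\|u^*\|_\infty$ it is the coordinate-wise condition familiar from AdaGrad [1]. Intermediate values allow $u^*$ to be a sum of one vector of each kind. Both theorems of this section are proved in Appendix C.

**Theorem 5.1.** *Let $\mathcal D$ be $(\kappa,\Gamma)$-separable, and run full-batch DSTAdam.*

**(a)** *Under Assumption 3.1 with $ta_t\to\kappa$, with probability at least $1-\delta$,*
$$\limsup_{t\to\infty}\operatorname{err}(\theta_t)\le\frac{2\Gamma+\sqrt{\log(1/\delta)}}{\sqrt n}.$$

**(b)** *Let $n\ge27$, $T=\lceil n^{2/3}\rceil$ and $\theta_1=0$. Use the schedules of [13], namely $\rho_t=\rho^t$ with $\rho^T=10^{-8}$ and $r_t=(r_u-r_l)(1-t/T)+r_l$. Take $\alpha=1/(\sigma_1\sqrt T)$ and $0\le r_l\le r_u=1/(\sigma_2^2\sqrt T)$. Let $\hat\theta$ minimize $G$ among $\theta_1,\dots,\theta_T$. With probability at least $0.9$,*
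$$\operatorname{err}(\hat\theta)\le C_\beta\,\Gamma\,n^{-1/6},$$
*where $C_\beta$ depends only on $\beta_1,\beta_2$.*

Part (b) has a slower rate, but it needs no knowledge of $\kappa$, and its number of iterations does not depend on the dimension. Algorithm 1 admits no guarantee of either kind.

**Theorem 5.2.** *There is $c_\beta>0$, depending only on $\beta_1,\beta_2$, with the following property. For every $\kappa>0$ and all integers $K\ge1$ and $n\ge2$, there is a $(\kappa,5)$-separable distribution in dimension $d\le5K^3n^6$ such that, with probability at least $1-e^{-n/72}-2/n$, every run of Algorithm 1 with $\bar a=c_\beta\kappa$ satisfies*
$$\operatorname{err}(\theta_t)\ge1/5\qquad\text{for all }t.$$
*The switching time, learning rates and stopping time may depend on both the sample and the distribution.*

Padding this distribution with zero coordinates gives the separation.

**Corollary 5.1.** *On $(\kappa,5)$-separable distributions in $\mathbb R^d$, DSTAdam reaches error $\varepsilon$ with probability $0.9$ from $O(\varepsilon^{-2})$ samples. For every $n$ between an absolute constant and $(d/5)^{1/6}/\sqrt K$, there is a distribution in this class on which, with probability $0.9$, every run of Algorithm 1 with $\bar a=c_\beta\kappa$ has error at least $1/5$.*

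**Remark 5.1.** The bound $\bar a$ is a stability condition. In the construction, it says that one Adam step changes each margin by at most a small constant. DSTAdam succeeds under the same bound: take $\alpha=c_\beta\kappa$ and $\rho_t=\min\{1,1/(c_\beta t)\}$ in Theorem 5.1(a). The schedule in Theorem 5.1(b) also obeys it for large $n$, because the construction has $\kappa\sigma_1\ge1$. No bound is imposed on the size of the steps after the switch.

## 6. Conclusion

We have determined the implicit bias of the scaling transition. Fast schedules give the classifier of SGD, slow schedules give that of Adam, and critical schedules minimize the distance to a cube. On separable linear data, no schedule satisfying Assumption 3.1 both guarantees the classifier of SGD and improves its loss exponent. Scaling does have a statistical advantage, since it learns a class on which switching and clipping fail.

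The critical limit and the Adam phase of the lower bound concern full-batch gradients. Mini-batch Adam has a different bias [18], and its critical regime remains open. Theorem 4.1 assumes (C1) and (C2) and does not cover the nonsmooth ReLU activation. The separation is a worst-case result, and we make no claim about particular benchmarks.

# Appendices

We write $F_t=F(\theta_t)$, $G_t=G(\theta_t)$, $\Delta_t=\theta_{t+1}-\theta_t$ and $K_\beta=\sqrt{(1-\beta_1)/(1-\beta_2)}$. Positive constants $c,C$ do not depend on $t$ and may change from line to line. We use the elementary bounds
$$0<\ell''\le w\le\min\{1,\ell\},\qquad \ell(x)\le e^{-x},\qquad xw(x)\le1,\qquad w(x')\le e^{|x-x'|}w(x).$$
Also, $\ell\le2w$ on $[0,\infty)$, and $w(x)\sim\ell(x)\sim e^{-x}$ as $x\to\infty$. Hence $F_t\to0$ implies
$$G_t\sim F_t,\qquad \min_if_i(\theta_t)=\log(1/F_t)+O(1).\tag{A.1}$$

## A. Proof of Theorem 4.1

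We begin with five lemmas. The first is a form of the average-update bound of Xie and Li [19]; see also [8, 14].

**Lemma A.1.** *We have $\|s_t\|_\infty\le K_\beta$. If the gradients are bounded and $a_t$ is nonincreasing, then $\|P_t\|_\infty\le A_t+C$.*

**Proof.** Fix a coordinate, and put $\mu=K_\beta^2-1=(\beta_2-\beta_1)/(1-\beta_2)$. Define $\bar v_0=0$ and $\bar v_{t+1}=\beta_1\bar v_t+(1-\beta_1)v_t$. The sequence $e_t=(1+\mu)v_t-\mu\bar v_t$ satisfies $e_0=0$ and $e_t=\beta_1e_{t-1}+(1-\beta_1)g_t^2$. Jensen's inequality gives $m_t^2\le e_t$. This proves the first claim, and also the second when $\mu=0$.

Suppose that $\mu>0$ and that the gradient coordinate is not identically zero. Then $v_t,\bar v_t>0$ for large $t$, and
$$2(|s_t|-1)\le s_t^2-1\le\mu\Big(1-\frac{\bar v_t}{v_t}\Big)\le\mu\log\frac{v_t}{\bar v_t}\le\frac{\mu}{1-\beta_1}\log\frac{\bar v_{t+1}}{\bar v_t}.$$
The last step uses $\bar v_{t+1}\ge\bar v_t^{\beta_1}v_t^{1-\beta_1}$. Since $\bar v_t$ is bounded, the partial sums of $|s_t|-1$ are bounded above. Summation by parts gives $\sum_{k<t}a_k(|s_k|-1)\le Ca_1$. ∎

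The next lemma is a moment-tracking estimate of the kind used in [8].

**Lemma A.2.** *Put $g_k=0$ for $k\le0$, and define the vector $D_t\ge0$ by*
$$D_t^2=(1-\beta_2)\sum_{k\ge0}\beta_2^k(g_{t-k}-g_t)^2.$$
*Then $|m_t-g_t|\le K_\beta D_t$ and $\big|g_ts_t+|g_t|\big|\le2K_\beta D_t$.*

**Proof.** The first bound follows from Jensen's inequality and $(1-\beta_1)\beta_1^k\le K_\beta^2(1-\beta_2)\beta_2^k$. Minkowski's inequality gives $\big|\sqrt{v_t}-|g_t|\big|\le D_t$. For the second bound, multiply the identity
$$|g_t|s_t+g_t=s_t\big(|g_t|-\sqrt{v_t}\big)+(g_t-m_t)$$
by $\operatorname{sign}(g_t)$. ∎

We also use the standard change of variables for heavy-ball momentum.

**Lemma A.3.** *Let $\tilde b_t=(1-\beta_1)\sum_{k\ge0}\beta_1^kb_{t+k}$ and $\zeta_t=\theta_t-\frac{\beta_1}{1-\beta_1}\tilde b_tm_{t-1}$. Then $\tilde b_t\to b$ and*
$$\zeta_{t+1}=\zeta_t+a_ts_t-\tilde b_tg_t.$$
*If the gradients are bounded, so is $\zeta_t-\theta_t$.*

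**Proof.** From $\tilde b_t=(1-\beta_1)b_t+\beta_1\tilde b_{t+1}$ we get $\zeta_{t+1}=\theta_t+a_ts_t-\tilde b_tm_t/(1-\beta_1)$. Now substitute the recursion for $m_t$. The other claims follow from the definitions. ∎

**Lemma A.4.** *Let the $f_i$ be as in Theorem 4.1, and assume (C1) and (C2). Then $\|\theta_t\|\to\infty$, and for large $t$,*
$$c\|\theta_t\|^{L-1}F_t\le\|g_t\|\le C\|\theta_t\|^{L-1}F_t,\qquad F_t\le e^{-c\|\theta_t\|^L}.\tag{A.2}$$
*If also $\|\theta_t\|^{L-1}a_t\to0$, then $\|D_t\|=o(\|g_t\|)$, $F_{t+1}\sim F_t$, and*
$$F_t-F_{t+1}=(1+o(1))\big(a_t\|g_t\|_1+b\|g_t\|^2\big).\tag{A.3}$$
*In particular, $1/F_{t+1}-1/F_t\ge c\|\theta_t\|^{2L-2}$ for large $t$, and $F_t=O(1/t)$.*

**Proof.** Condition (C1) forces $\|\theta_t\|\to\infty$, and (C2) gives $f_i(\theta_t)\ge c\|\theta_t\|^L$. The upper bounds in (A.2) follow because $\nabla f_i$ is homogeneous of degree $L-1$. Euler's identity gives $\langle-g_t,\theta_t\rangle\ge c\|\theta_t\|^LG_t$, which proves the lower bound.

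By (A.2), the sequences $g_t$, $m_t$ and $\Delta_t$ tend to zero, and so does $\|\theta_t\|^{L-1}\|g_t\|$. Thus $X_t=\|\theta_t\|^{L-1}\|m_t\|$ satisfies $X_t\le(\beta_1+o(1))X_{t-1}+o(1)$, and $X_t\to0$. With the additional hypothesis we obtain $\|\theta_t\|^{L-1}\|\Delta_t\|\to0$.

Each $\nabla f_i$ is uniformly continuous on compact sets. By homogeneity, uniformly for $\theta$ on the segment $[\theta_t,\theta_{t+1}]$,
$$f_i(\theta)=f_i(\theta_t)+o(1),\qquad \nabla f_i(\theta)=\nabla f_i(\theta_t)+o(\|\theta_t\|^{L-1}).$$
Therefore $F_{t+1}\sim F_t$, and by (A.2), $\nabla F(\theta)=g_t+o(\|g_t\|)$ on this segment. In particular, $g_{t+1}=g_t+o(\|g_t\|)$.

Choose $\mu>1$ with $\beta_2\mu^2<1$. For large $t$, we have $\|g_{t-k}\|\le C\mu^k\|g_t\|$ for all $k\ge0$. For each fixed $k$, we have $g_{t-k}-g_t=o(\|g_t\|)$. Dominated convergence gives $\|D_t\|=o(\|g_t\|)$.

Finally, $F_t-F_{t+1}=-\langle g_t,\Delta_t\rangle+o(\|g_t\|\|\Delta_t\|)$, and Lemma A.2 yields (A.3). Dividing (A.3) by $F_tF_{t+1}$ and using (A.2) gives the last assertions. ∎

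**Lemma A.5.** *The function $\|S_\kappa\|^2$ takes finitely many values on the KKT points of $(\mathrm P_\kappa)$.*

**Proof.** By the Tarski–Seidenberg theorem, the KKT points with a given set of active constraints form a semialgebraic set. Every semialgebraic set is a finite union of connected $C^1$ manifolds [20]. On such a manifold, each tangent vector at $u$ is orthogonal to $\nabla f_i(u)$ for all active $i$. It is therefore orthogonal to $S_\kappa(u)$, the gradient of the objective. So the objective is constant on the manifold. ∎

**Proof of Theorem 4.1.** Let $u_t=\theta_t/\tau_t$ for $t\ge2$, and put
$$\delta_t=\tau_{t+1}-\tau_t\sim\frac1{Lt\tau_t^{L-1}},\qquad \varepsilon_t=\frac{\delta_t}{\tau_{t+1}}\sim\frac1{Lt\log t}.$$
Then $a_t=(\kappa+o(1))\delta_t$, $A_t=(\kappa+o(1))\tau_t$ and $\sum_t\varepsilon_t=\infty$.

*Step 1: $u_t$ is bounded.* By (A.2), the gradients are bounded, and there are $M,t_0$ such that $\|g_t\|\le t^{-2}$ whenever $t\ge t_0$ and $\|\theta_t\|\ge M\tau_t$. Given $t$, let $t'$ be the last index in $[t_0,t]$ with $\|\theta_{t'}\|<M\tau_{t'}$, or $t_0$ if there is none. Lemmas A.1 and A.3 give
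$$\|\zeta_t\|\le\|\zeta_{t'}\|+C+CA_t=O(\tau_t).$$
Thus $u_t$ is bounded and $\|\theta_t\|^{L-1}a_t=O(1/t)$, so all of Lemma A.4 applies.

*Step 2: multipliers.* From $F_t=O(1/t)$ and (A.1),
$$\liminf_t\min_if_i(u_t)\ge1.\tag{A.4}$$
Hence $\|\theta_t\|\ge c\tau_t$ for large $t$. Summing the increments of $1/F_t$ once more gives $1/F_t\ge ct\tau_t^{2L-2}$. Define
$$W_t=bLt\tau_t^{2L-2},\qquad E_t=W_tF_t,\qquad \lambda_{t,i}=\frac{W_t}{n}w(f_i(\theta_t)),$$
$$\xi_t=\sum_i\lambda_{t,i}\nabla f_i(u_t)=-bLt\tau_t^{L-1}g_t,$$
with $\xi_1=0$. The sequences $E_t$, $\lambda_{t,i}$ and $\xi_t$ are bounded. Since $\lambda_{t,i}\le W_t\,t^{-f_i(u_t)}$, the multiplier tends to zero along any subsequence on which $f_i(u_t)$ has a limit above $1$. Together with (A.4), this gives
$$\lambda_{t,i}(f_i(u_t)-1)\to0.\tag{A.5}$$
By Euler's identity, (A.5) and (A.1), we have $\langle\xi_t,u_t\rangle=LE_t+o(1)$.

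Now write $E_{t+1}-E_t=(W_{t+1}-W_t)F_{t+1}-W_t(F_t-F_{t+1})$. Using $W_{t+1}-W_t\sim W_t/t$ and (A.3), we obtain
$$Lt(E_{t+1}-E_t)=\langle\xi_t,u_t\rangle-\kappa\|\xi_t\|_1-\|\xi_t\|^2+o(1).\tag{A.6}$$

*Step 3: a Lyapunov function.* Define
$$q_t=\frac1{\tau_t}\sum_{k<t}\delta_k\xi_k,\qquad \omega_t=\frac1{\tau_t}\sum_{k<t}\delta_k\|\xi_k\|^2,\qquad p_t=u_t-q_t.$$
The weights $\delta_k/\tau_t$ sum to one, so $\omega_t\ge\|q_t\|^2$. Lemmas A.2 and A.4 give $-b_tm_t=\delta_t(\xi_t+o(1))$. Thus $q_t=Q_t/\tau_t+o(1)$ and $p_t=P_t/\tau_t+o(1)$. By Lemma A.1,
$$\limsup_t\|p_t\|_\infty\le\kappa.\tag{A.7}$$

Consider the bounded sequence $V_t=\omega_t+2E_t/\log t$. We have
$$\omega_{t+1}-\omega_t=\varepsilon_t(\|\xi_t\|^2-\omega_t),\qquad \frac{E_{t+1}}{\log(t+1)}-\frac{E_t}{\log t}=\varepsilon_t\big(Lt(E_{t+1}-E_t)+o(1)\big).$$
Substituting (A.6) and $u_t=p_t+q_t$ gives
$$V_{t+1}-V_t=-\varepsilon_t(J_t+o(1)),\tag{A.8}$$
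where
$$J_t=\|\xi_t-q_t\|^2+\big(\omega_t-\|q_t\|^2\big)+2\big(\kappa\|\xi_t\|_1-\langle\xi_t,p_t\rangle\big).$$
The first two terms are nonnegative, and by (A.7) the third has a nonnegative lower limit. We claim the following.

$(\star)$ *Every subsequence with $\limsup J_t\le0$ has a further subsequence on which $u_t$ tends to a KKT point $u$, $q_t\to S_\kappa(u)$, and $V_t\to\|S_\kappa(u)\|^2$.*

To see this, pass to a subsequence on which $u_t,p_t,q_t,\xi_t,\omega_t$ and the multipliers converge. All three terms of $J_t$ tend to zero. So the limits satisfy
$$\xi=q,\qquad \omega=\|q\|^2,\qquad \|p\|_\infty\le\kappa,\qquad \langle q,p\rangle=\kappa\|q\|_1.$$
The last two relations force $p=\kappa\operatorname{sign}(q)$ on every coordinate where $q\ne0$. Hence $q=S_\kappa(p+q)=S_\kappa(u)$. The definition of $\xi_t$, (A.4) and (A.5) now give the KKT conditions.

*Step 4: all limit points.* We finish with a Sard-type argument, as in [17, 21]. Suppose that $V_t$ does not converge. By Lemma A.5, the interval $(\liminf V_t,\limsup V_t)$ contains a closed interval $I$ of positive length that avoids all KKT values of $\|S_\kappa\|^2$. By $(\star)$, we have $J_t\ge c$ for all large $t$ with $V_t\in I$. At these times $V_{t+1}<V_t$ by (A.8). Since the increments of $V_t$ tend to zero, $V_t$ cannot cross $I$ upward infinitely often. This is a contradiction, so $V_t$ converges.

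Let $(u,q)$ be a limit point of $(u_t,q_t)$. Suppose that $J_t\ge c_0>0$ at all large times when $(u_t,q_t)$ lies within some distance $r>0$ of $(u,q)$. The increments
$$u_{t+1}-u_t=(\Delta_t-\delta_tu_t)/\tau_{t+1},\qquad q_{t+1}-q_t=\varepsilon_t(\xi_t-q_t)$$
are $O(\varepsilon_t)$. After each late visit within distance $r/2$, the sequence therefore stays within distance $r$ over a stretch with $\sum\varepsilon_t\ge cr$. By (A.8), $V_t$ drops by at least $cc_0r/2$ over each such stretch, which contradicts its convergence.

Hence some subsequence converges to $(u,q)$ with $\limsup J_t\le0$. By $(\star)$, the point $u$ is a KKT point, $q=S_\kappa(u)$, and $\|S_\kappa(u)\|^2=\lim V_t$. Since $q_t=Q_t/\tau_t+o(1)$, all assertions follow. ∎

## B. Proofs of Theorems 4.2 and 4.3

Put $Z=\max_i\|z_i\|$. For full-batch gradients, separability gives
$$G_t\le\langle-g_t,u_{\rm svm}\rangle,\qquad cG_t\le\|g_t\|\le ZG_t,\qquad \|g_t\|_1\ge\gamma_\infty G_t.\tag{B.1}$$
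We also use the following implication for nonnegative sequences, which holds by induction:
$$h_{t+1}\le\sqrt{h_t^2+c_t}+c_t'\ \ (t\ge t_0)\quad\Longrightarrow\quad h_t\le\Big(h_{t_0}^2+\sum_{k=t_0}^{t-1}c_k\Big)^{1/2}+\sum_{k=t_0}^{t-1}c_k'.\tag{B.2}$$

**Lemma B.1.** *In the separable linear case, full-batch DSTAdam under Assumption 3.1 satisfies (C1) and (C2).*

**Proof.** We start with a perceptron argument, as in [22]. Since $xw(x)\le1$ and $\zeta_t-\theta_t$ is bounded, we have $\langle-g_t,\zeta_t\rangle\le C$. Lemma A.3 gives
$$\|\zeta_{t+1}\|\le\sqrt{\|\zeta_t\|^2+C}+Ca_t,$$
so $\|\zeta_t\|\le C(\sqrt t+A_t)=o(t)$ by (B.2). By (B.1),
$$\sum_{k<t}\tilde b_kG_k\le\langle\zeta_t-\zeta_1-P_t,u_{\rm svm}\rangle=o(t).$$
Since $\sum_{k<t}\|m_k\|\le\sum_{k<t}\|g_k\|$, it follows that
$$\sum_{k<t}\big(\|\Delta_k\|+G_{k+1}\big)=o(t).\tag{B.3}$$

Call $t$ *$\varepsilon$-slow* if $\|\theta_{t-k}-\theta_t\|\le\varepsilon k$ for $0\le k<t$. At such a time, $\|g_{t-k}-g_t\|\le Z(e^{Z\varepsilon k}-1)G_t$ for $k<t$. For small $\varepsilon$ this gives
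$$\|D_t\|\le C\big(\varepsilon+\beta_2^{t/2}\big)G_t.$$
By Lemma A.2 and (B.1), for all small $\varepsilon$ and all large $\varepsilon$-slow $t$,
$$-\langle g_t,\Delta_t\rangle\ge\tfrac12\|g_t\|\big(a_t+b_t\|g_t\|\big)\ge2c_1G_t\|\Delta_t\|,\qquad \|\Delta_t\|\le C_1(a_t+F_t),$$
where $c_1,C_1>0$ do not depend on $\varepsilon$.

Suppose in addition that $C_1(a_t+F_t)\le\varepsilon$. Then $\|\Delta_t\|\le\varepsilon$, so $t+1$ is $\varepsilon$-slow. The second-order Taylor remainder of $F$ over the step is at most $Z^2e^{Z\varepsilon}G_t\|\Delta_t\|^2$. For small $\varepsilon$ we conclude that
$$F_{t+1}\le F_t-c_1G_t\|\Delta_t\|.\tag{B.4}$$
Hence $C_1(a_{t+1}+F_{t+1})\le\varepsilon$ as well. By induction, both conditions and (B.4) hold at all later times.

To find a starting time, we use the record-time argument behind Pliss's lemma. Fix $0<\varepsilon'<\min\{\varepsilon,\varepsilon/(4C_1),1/(2n)\}$. By (B.3), the sequence $\sum_{k<t}(\|\Delta_k\|+G_{k+1}-\varepsilon')$ tends to $-\infty$, so it reaches a new minimum at infinitely many $t$. At such a time,
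$$\sum_{j=t-k}^{t-1}\big(\|\Delta_j\|+G_{j+1}\big)\le\varepsilon'k,\qquad 1\le k<t.$$
Thus $t$ is $\varepsilon$-slow and $G_t\le\varepsilon'<1/(2n)$. All margins are then positive, so $F_t\le2\varepsilon'$. If $t$ is large, $C_1(a_t+F_t)\le\varepsilon$, and the induction starts.

Since $\varepsilon$ was arbitrarily small, (C1) holds. By (B.4) and (A.1), $\log(1/F_t)\ge c\|\theta_t\|-C$. Another use of (A.1) gives (C2). ∎

For $L=1$, the additional hypothesis of Lemma A.4 is just $a_t\to0$. So under Assumption 3.1 all of its conclusions hold in the full-batch linear case. In particular, $\|g_t\|=O(1/t)$, and
$$\|Q_t\|=O(\log t).\tag{B.5}$$

**Proof of Theorem 4.2.** Part 1 follows from Lemma B.1 and Theorem 4.1, because KKT points of a convex problem are minimizers.

If $\kappa<1/\gamma_\infty$, no feasible point lies in $[-\kappa,\kappa]^d$. Every KKT point then has $S_\kappa(u)\ne0$, and hence an active constraint. So $\min_if_i(\theta_t)\sim\log t$, and (A.1) gives part 2.

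Let $\kappa\ge1/\gamma_\infty$. We first show that $Q_t=o(A_t)$. For $\kappa=\infty$ this follows from (B.5). For finite $\kappa$, the optimal value of $(\mathrm P_\kappa)$ is zero, so Theorem 4.1 gives $Q_t=o(\log t)$, while $A_t\sim\kappa\log t$. Lemma A.1 now gives $\|\theta_t\|_\infty\le(1+o(1))A_t$.

By (A.3) and (B.1), $\log(1/F_t)\ge(1-o(1))\gamma_\infty A_t$. Using (A.1), we obtain
$$(1-o(1))\gamma_\infty A_t\le\min_i\langle z_i,\theta_t\rangle\le\gamma_\infty\|\theta_t\|_\infty\le(1+o(1))\gamma_\infty A_t,$$
which proves part 3. ∎

**Proof of Theorem 4.3.** We use the moving comparator of [4]. Write $u_{\rm svm}=\sum_i\mu_iz_i$, where $\mu_i\ge0$, and $\mu_i>0$ only if $\langle z_i,u_{\rm svm}\rangle=1$. Put $\delta_t=\log(1+1/t)$ and
$$e_t=\zeta_t-u_{\rm svm}\log t,\qquad e_t'=e_t-\tilde b_tg_t-\delta_tu_{\rm svm},$$
so that $e_{t+1}=e_t'+a_ts_t$.

Let $\chi_i=\langle z_i,\theta_t-u_{\rm svm}\log t\rangle$ and $w_i=w(\langle z_i,\theta_t\rangle)$. Then $w_i\le e^{-\chi_i}/t$ and $|\langle z_i,e_t\rangle-\chi_i|\le C$. Writing $\mathbb E_t$ for expectation given the past, we have $\mathbb E_tg_t=-\frac1n\sum_iw_iz_i$ and $\mathbb E_t\|g_t\|^2\le Z^2G_t$. Expanding the square gives, for a constant $C_2>0$,
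$$\mathbb E_t\|e_t'\|^2\le\|e_t\|^2+2\sum_i(\chi_i+C_2)\Big(\frac{\tilde b_tw_i}{n}-\delta_t\mu_i\Big)+\frac Ct.$$

For $t$ beyond a deterministic $t_0$, each summand is at most $C/t$:

- If $\chi_i+C_2\ge0$, it is at most $C(\chi_i+C_2)e^{-\chi_i}/t\le C/t$.
- If $\chi_i+C_2<0$, it can be positive only when $\mu_i>0$ and $w_i\le C/t$. In that case $w_i=1/(1+te^{\chi_i})$, which forces $\chi_i\ge-C$. The summand is then at most $C\delta_t$.

Hence $h_t=(\mathbb E\|e_t\|^2)^{1/2}$ satisfies $h_{t+1}\le\sqrt{h_t^2+C/t}+Ca_t$, and (B.2) proves the stated bound. If $A_t=o(\log t)$, then $\theta_t/\log t\to u_{\rm svm}$ in mean square, and the direction converges in probability.

For the converse, let every example have $z_i=(1,2)$. Every batch gradient is then the full gradient, and both $Q_t$ and $u_{\rm svm}$ are parallel to $(1,2)$. Lemmas A.2 and A.4 give $s_t\to(1,1)$. Therefore, using (B.5),
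$$\langle\theta_t,(2,-1)\rangle=(1+o(1))A_t+O(1),\qquad \|\theta_t\|\le C(A_t+\log t).$$
Convergence to the direction of $u_{\rm svm}$ forces $A_t=o(A_t+\log t)$, that is, $A_t=o(\log t)$. ∎

## C. Proofs of Theorems 5.1 and 5.2

**Lemma C.1.** *Let $\mathcal H(R_1,R_2)=\{p+q:\|p\|_\infty\le R_1,\ \|q\|\le R_2\}$, and let $\phi:\mathbb R\to[0,1]$ be $1$-Lipschitz. With probability at least $1-\delta$, every $\theta\in\mathcal H(R_1,R_2)$ satisfies*
$$\mathbb E\,\phi(\langle z,\theta\rangle)\le\frac1n\sum_i\phi(\langle z_i,\theta\rangle)+\frac{2(R_1\sigma_1+R_2\sigma_2)+\sqrt{\log(1/\delta)}}{\sqrt n}.$$

**Proof.** Let $\bar z$ be the average of the $z_i$, each multiplied by an independent random sign. The standard Rademacher bound with the contraction inequality [23] bounds the deviation by
$$2\,\mathbb E\sup_{\theta\in\mathcal H(R_1,R_2)}\langle\bar z,\theta\rangle+\sqrt{\log(1/\delta)/(2n)}.$$
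The supremum equals $R_1\|\bar z\|_1+R_2\|\bar z\|$. By Jensen's inequality, its mean is at most $(R_1\sigma_1+R_2\sigma_2)/\sqrt n$. ∎

**Proof of Theorem 5.1.** (a) The vector $u^*$ is almost surely feasible for $(\mathrm P_\kappa)$. By Theorems 4.1 and 4.2, $\theta_t/\log t$ is bounded, and each of its limit points lies in $\mathcal H(\kappa,\|S_\kappa(u^*)\|)$ and has all training margins at least $1$.

Apply Lemma C.1 to $\phi(x)=\min\{1,\max\{0,1-x\}\}$. The empirical term vanishes at these limit points. The claim follows because $\operatorname{err}(\theta_t)\le\mathbb E\,\phi(\langle z,\theta_t/\log t\rangle)$, and the right-hand side is a continuous function of $\theta_t/\log t$.

(b) In this part, $C$ depends only on $\beta_1,\beta_2$. Let $\hat\sigma=(\frac1n\sum_iz_i^2)^{1/2}\in\mathbb R^d$. We have $\mathbb E\|\hat\sigma\|^2=\sigma_2^2$, and $\mathbb E\|\hat\sigma\|_1^2\le\sigma_1^2$ by Minkowski's inequality. So with probability at least $31/32$, both $\|\hat\sigma\|_1\le8\sigma_1$ and $\|\hat\sigma\|\le8\sigma_2$. We work on this event.

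Since $|g_t|,|m_t|\le\hat\sigma$,
$$\Big(\frac1n\sum_i\langle z_i,\Delta_t\rangle^2\Big)^{1/2}\le\langle\hat\sigma,|\Delta_t|\rangle\le K_\beta\alpha\|\hat\sigma\|_1+r_u\|\hat\sigma\|^2\le\frac C{\sqrt T}.$$
The function $w$ is $1$-Lipschitz, so Cauchy–Schwarz gives $|g_{t+1}-g_t|\le C\hat\sigma/\sqrt T$. Hence $D_t\le C\hat\sigma\,(T^{-1/2}+\beta_2^{t/2})$. By Lemma A.2 and $\ell''\le1$,
$$F_{t+1}\le F_t-a_t\|g_t\|_1-b_t\|g_t\|^2+\frac C{\sqrt T}\big(T^{-1/2}+\beta_2^{t/2}\big).$$
Summing, with $F_1=\log2$, gives $\sum_{t\le T}(a_t\|g_t\|_1+b_t\|g_t\|^2)\le C$.

At least $T/8$ integers lie in $[T/4,T/2]$. For each of them, $a_t\ge10^{-4}\alpha$ and $b_t\ge r_u/4$. So one of them satisfies
$$\frac{\|g_t\|_1}{\sigma_1}+\frac{\|g_t\|^2}{\sigma_2^2}\le\frac C{\sqrt T}.$$
For this $t$,
$$G(\hat\theta)\le G_t\le\langle-g_t,u^*\rangle\le\kappa\|g_t\|_1+\|S_\kappa(u^*)\|\,\|g_t\|\le C\Gamma T^{-1/4}.$$

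All iterates lie in $\mathcal H(K_\beta\sqrt T/\sigma_1,\,8\sqrt T/\sigma_2)$. Lemma C.1 with $\phi=w$ and $\delta=1/16$ gives
$$\operatorname{err}(\hat\theta)\le2\,\mathbb E\,w(\langle z,\hat\theta\rangle)\le C\Gamma T^{-1/4}+C\sqrt{T/n}.$$
The total failure probability is at most $3/32<0.1$. The result follows from the choice of $T$ and from $1\le\mathbb E\langle z,u^*\rangle\le\Gamma$. ∎

**Proof of Theorem 5.2.** The construction uses one large feature, many tiny features, and features that identify individual examples. Identifying features also appear in the example of Wilson et al. [3].

*Step 1: the distribution.* Let $N=Kn^3$, $M=4KN^2$ and $R=\sqrt N$. Multiplying $z$ by a positive constant divides the corresponding $\kappa$ and Adam steps by that constant. It changes neither $\Gamma$ nor the form of Algorithm 1. We may therefore assume $\kappa=1/R$.

In $\mathbb R\times\mathbb R^M\times\mathbb R^N$, whose dimension is at most $5K^3n^6$, define
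$$z^0=\Big(\frac12,\,-\frac RM\mathbf 1,\,0\Big),\qquad z^k=\Big(0,\,\frac RM\mathbf 1,\,e_k-\frac1N\mathbf 1\Big),\quad k\in[N],$$
where $e_k$ is the $k$-th basis vector. Give $z^0$ probability $3/4$, and give each *rare* point $z^k$ probability $1/(4N)$.

The vector $u^*=(4,\mathbf 1/R,0)$ has margin $1$ on every point, and $\|S_\kappa(u^*)\|\le4$. Also,
$$R\le\sigma_1\le\frac12+R+\frac R2\le2R,\qquad \sigma_2^2\le\frac3{16}+\frac NM+\frac14\le\frac9{16}.$$
So the distribution is $(\kappa,5)$-separable.

Let $n_1$ be the number of rare examples in the sample, and $n_0=n-n_1$. We work on the event that $1\le n_1\le n/3$ and that the rare examples are distinct. By Hoeffding's inequality and a union bound, it fails with probability at most
$$e^{-n/72}+(3/4)^n+\frac1{32n}\le e^{-n/72}+\frac2n.$$
Let $I\subset[N]$ index the observed rare points, and put $\nu=n_1/N\le1/12$. The unobserved rare points have total probability $(1-\nu)/4\ge1/5$. It suffices to prove
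$$\langle z^l,\theta_t\rangle\le0\qquad\text{for all }l\in[N]\setminus I\text{ and all }t.\tag{C.1}$$

*Step 2: the Adam phase.* By symmetry, for $t\le t_*$ the iterate is described by four numbers. Its first coordinate is $U_t$, and each coordinate of its second block is $V_t/R$. Its third block equals $X_t$ on $I$ and $-Y_t$ outside $I$. The margins of $z^0$, of an observed rare point and of an unobserved rare point are, respectively,
$$f_t^0=\frac{U_t}2-V_t,\qquad f_t^1=V_t+(1-\nu)(X_t+Y_t),\qquad V_t-\nu(X_t+Y_t).\tag{C.2}$$
All points have $\ell_1$ norm at most $2R$. So one step changes each of $f_t^0$, $f_t^1$ and $V_t$ by at most $\varepsilon=2K_\beta c_\beta$. We take $c_\beta$ small in terms of $\beta_1,\beta_2$ only, and in particular so that $\varepsilon\le1/4$. The $O(\varepsilon)$ terms below depend only on $\beta_1,\beta_2$.

The negative gradient has the entries
$$\frac{n_0}{2n}w(f_t^0),\qquad \frac{1-\nu}{n}w(f_t^1),\qquad -\frac\nu n\,w(f_t^1)$$
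on the first coordinate, on $I$ and outside $I$, respectively. Each keeps its sign and changes by a factor in $[e^{-\varepsilon},e^\varepsilon]$ per step. On any of these coordinates, uniformly in $t$,
$$m_t/g_t=1-\beta_1^t+O(\varepsilon),\qquad v_t/g_t^2=1-\beta_2^t+O(\varepsilon).$$
For small $\varepsilon$, the corresponding $|s_t|$ thus lies between $3/4$ and $5/4$ times the common value $(1-\beta_1^t)/\sqrt{1-\beta_2^t}$. Summing the steps gives $X_t,Y_t\ge\frac35U_t\ge0$. By (C.2),
$$f_t^1-f_t^0\ge2V_t.$$

On the second block, the negative gradient is a fixed positive multiple of
$$h_t=n_1w(f_t^1)-n_0w(f_t^0).$$
Suppose that $V_t\ge-1/4$, and put $H=n_0w(f_t^0)$. Then $w(f_t^1)\le e^{1/2}w(f_t^0)$. Since $n_1\le n_0/2$, we get $h_t\le-H/6$. For $0\le k<t$, it follows that
$$h_{t-k}\le H\Big(-\frac16+2(e^{\varepsilon k}-1)\Big).$$
Consequently, for small $\varepsilon$,
$$(1-\beta_1)\sum_{k=0}^{t-1}\beta_1^kh_{t-k}\le H\Big(-\frac{1-\beta_1}6+O(\varepsilon)\Big)<0,$$
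and so $V_{t+1}\le V_t$. If instead $V_t<-1/4$, then $V_{t+1}\le V_t+\varepsilon\le0$. Since $V_1=0$, we have $V_t\le0$ throughout the Adam phase. By (C.2), this proves (C.1) for $t\le t_*$.

*Step 3: after the switch.* Every later step is a nonnegative combination of the vectors $\eta_tz^k$ with $k\in I\cup\{0\}$. We show that each of these has negative inner product with every unobserved $z^l$.

For $k=0$, the points $z^0$ and $z^l$ overlap only in the second block, where their signs are opposite.

Let $k\in I$, and let $\eta_{\min}$ be the smallest entry of $\eta_t$. Write $\eta_{(j)}$ for the entry of $\eta_t$ at coordinate $j$ of the third block. The coordinates outside $I$ have identical gradient histories, so they share the entry $\eta_{(l)}$. Therefore
$$\begin{aligned}\langle z^l,\eta_tz^k\rangle&\le K\eta_{\min}\frac{R^2}M-\frac{\eta_{(k)}}N+\frac1{N^2}\sum_{j\in I}\big(\eta_{(j)}-\eta_{(l)}\big)\\&\le\eta_{\min}\Big(\frac1{4N}-\frac1N+\frac{Kn}{N^2}\Big)<0,\end{aligned}$$
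because $Kn/N=n^{-2}\le1/4$.

No step after the switch can increase the margin of an unobserved rare point. This proves (C.1) for all $t$. ∎
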